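# Exact Learning of Collage Operations in Four Dimensions Needs Examples of Non-Computable Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large examples must be to determine a collage operation, which applies $k$ affine maps to $k$ pictures and returns the union. An example is a term together with its value, and the only basic picture is a single point. By Hilbert's basis theorem, the terms up to some finite height $H_d(k)$ determine the values of every $k$-ary operation on $\mathbb R^d$. We show that, for $d\ge4$, this height grows faster than every computable function of $k$. The same holds in $\mathbb R^3$ if pictures are observed through a fixed projection onto a line. The lower bound on $H_d$ depends on singular maps, and on coinciding points being counted once. For fixed $d$, examples of polynomial total size suffice if points carry multiplicities, and height $2^{\mathrm{poly}(k)}$ suffices if target and candidates use only invertible maps. The growth of $H_d$ in the plane and in $\mathbb R^3$ remains open.

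## 1 Introduction

A learner can only identify a target if its examples rule out the alternatives. For regular languages this is a modest demand, since short strings exercise all states and transitions of the minimal automaton. It is less clear what to expect when examples are composite objects whose parts may conceal each other.

Björklund, Dahlgren Lindström, and Drewes (2022) place such tasks in a common framework, in which the missing operations of an algebra are learnt from terms paired with objects. For regular languages, they give conditions under which a finite set of examples is *sufficient*, so that the target is the least optimal solution. They then propose to learn a collage operation from a generated corpus of terms and pictures. The candidates are tuples of arbitrary affine maps of the plane, and the suggested losses include the Hausdorff distance and the Earth Mover's distance. They prove no guarantee for this second task.

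We study how far the guarantee for regular languages can be carried over. If the basic picture is a square, a finite sufficient set need not exist (Example 2). We therefore turn to the simplest case: one operation symbol, a single point as the basic picture, and noise-free examples built from arbitrary terms. Here, finite sufficient sets always exist. Our results concern their size.

- In $\mathbb R^4$, the height of the examples needed exceeds every computable function of the arity. This holds even if the learner must only choose between two rational operations that differ in one coefficient. It also holds in $\mathbb R^3$ if the learner sees a fixed projection of each picture (Theorem 8).
- Equivalence of rational operations on $\mathbb R^4$ is undecidable, although it is decidable in polynomial time for each fixed arity (Corollary 9).
- In each fixed dimension, a corpus of polynomial size suffices if the loss registers how many parts lie on top of each other. The Earth Mover's distance with one unit of mass per part does this (Theorem 10).
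- If target and candidates use only invertible maps, there is an explicit bound even for the Hausdorff distance (Theorem 11).

Thus, for the same targets in $\mathbb R^4$, recording multiplicities makes the difference between polynomial and non-computable corpus size. The upper bounds include the planar setting of Björklund et al. The lower bound needs the additional dimensions, and it concerns exact identification.

### 1.1 Related work

Our sufficient sets are teaching sets in the sense of Goldman and Kearns (1995), and are related to characteristic sets (de la Higuera, 1997). In formal language theory, their counterparts are test sets. Albert and Lawrence (1985) and Guba (1986) derived the existence of finite test sets for morphisms from Hilbert's basis theorem, and Lemma 3 uses their argument.

Such compactness arguments have repeatedly been made effective. Examples include finite-valued transducers on HDT0L languages (Culik and Karhumäki, 1986) and deterministic top-down tree-to-string transducers (Seidl, Maneth, and Kemper, 2015). Mayer, Hamza, and Kuncak (2017) use polynomial test sets to learn tree-to-string functions. For finite substitutions on regular languages, in contrast, both compactness and decidability fail (Lawrence, 1986; see Kunc, 2007). Collage operations on points separate the two properties: finite test sets exist for the language of all terms, but cannot be computed from the arity.

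Undecidability results for collage grammars and self-affine sets are due to Drewes and Kreowski (1996), Dube (1993), and Jolivet and Kari (2014). They concern geometric properties of picture languages and attractors.

Technically, the closest work is on unary transducers (Ibarra, 1978) and on min-plus automata. Almagor, Boker, and Kupferman (2011) and Almagor, Cadilhac, Mazowiecki, and Pérez (2018) simulate a counter by quantities that move in opposite directions, so that a faulty zero test shows up in a minimum. Daviaud and Ryzhikov (2023) obtain undecidability with three registers. Lemma 6 adapts this idea of opposite quantities. However, those models have control states and a minimum operation, and ours has neither. Both must be expressed by coincidences of points, in a dimension that does not depend on the simulated machine.

### 1.2 Outline

Section 2 fixes notation, and Section 3 shows that sufficient sets exist. Section 4 proves the lower bound. Section 5 treats multiplicities and invertible maps, and Section 6 lists open questions.

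## 2 Preliminaries

### 2.1 Strings and linear maps

We write $[k]=\{1,\dots,k\}$ and denote the empty string by $\varepsilon$. The prefixes of a string include $\varepsilon$ and the string itself. For maps $f_1,\dots,f_k$ and $u=i_1\cdots i_m\in[k]^*$, let $f_u=f_{i_1}\circ\cdots\circ f_{i_m}$.

We use the following *span property*, familiar from weighted automata (Schützenberger, 1961). If $A_1,\dots,A_k$ are linear maps of $\mathbb R^N$ and $x\in\mathbb R^N$, then the vectors $A_ux$ with $|u|<N$ span the same space as all vectors $A_ux$. Indeed, as the bound on $|u|$ increases, the span grows strictly until it becomes constant.

### 2.2 Terms and collage operations

Let $k\ge2$. We consider terms over a symbol $F$ of arity $k$ and a constant $\bullet$. Nodes are addressed by strings in $[k]^*$: the root is $\varepsilon$, and the children of an inner node $u$ are $u1,\dots,uk$. The *height* of a term is the greatest length of an address.

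We denote by $t_u$ the term whose inner nodes are the prefixes of $u$. Its height is $|u|+1$. The term $t_u^-$ is obtained from $t_u$ by turning $u$ into a leaf.

A *collage operation* on $\mathbb R^d$ (Drewes, 2006) is a tuple $\mathbf f=\langle f_1\cdots f_k\rangle$ of affine maps, which may be singular. It interprets $F$ as $(P_1,\dots,P_k)\mapsto\bigcup_i f_i(P_i)$. Except in Example 2, we interpret $\bullet$ as $\{0\}$. Hence
$$\mathrm{val}_{\mathbf f}(t)=\{f_v(0)\mid v\text{ is a leaf of }t\}.$$

### 2.3 Counter machines

A *two-counter machine* is a deterministic program with a halting label. Each instruction either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if it is not. It is undecidable whether such a machine halts when started with empty counters, and this problem is complete for the recursively enumerable sets (Minsky, 1967).

Let $\mathrm{BB}(\ell)$ be the greatest number of steps made by a machine with at most $\ell$ instructions that halts from empty counters. By the argument of Radó (1962), $\mathrm{BB}$ eventually exceeds every computable function $\chi$. To see this, assume that $\chi$ is nondecreasing. Minsky's simulation gives a machine that halts on input $2^n$ after more than $\chi((n+1)^2)$ steps, and $O(n)$ further instructions produce that input. Now take $n=\lfloor\sqrt\ell\rfloor$.

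## 3 Sufficient Sets of Examples

An example for a target $\mathbf f$ consists of a term $t$ and the picture $\mathrm{val}_{\mathbf f}(t)$. Under the Hausdorff distance, a candidate $\mathbf g$ has loss zero on this example if and only if it produces the same picture.

**Definition 1.** Two $k$-ary operations $\mathbf f,\mathbf g$ on $\mathbb R^d$ *agree* on $t$ if $\mathrm{val}_{\mathbf f}(t)=\mathrm{val}_{\mathbf g}(t)$. Otherwise, $t$ *separates* them. They are *equivalent* if they agree on all terms. A set $\mathcal S$ of terms is *sufficient* for $\mathbf f$ if every $\mathbf g$ that agrees with $\mathbf f$ on $\mathcal S$ is equivalent to $\mathbf f$.

We let $H_d(k)$ be the least $n$ such that the terms of height at most $n$ are sufficient for every $k$-ary operation on $\mathbb R^d$.

We also consider a learner that sees only the shadows of pictures in $\mathbb R^3$ under the map
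$$\pi(x_1,x_2,x_3)=x_1+x_3.$$
In this *shadow setting*, agreement on $t$ means $\pi(\mathrm{val}_{\mathbf f}(t))=\pi(\mathrm{val}_{\mathbf g}(t))$. Equivalence and sufficiency are changed accordingly, and the resulting height is denoted by $H^\pi(k)$. This is the situation of a collage grammar whose initial rule applies a known projection.

The following example explains our choice of basic picture.

**Example 2.** Interpret $\bullet$ as the square $[0,1]^2$, and let $\mathbf f_\eta$ consist of the two maps $x\mapsto x/2$ and $x\mapsto(\eta,\eta)$. Suppose that $0\le\eta\le2^{-n}$. By induction, a term of height at most $n$ evaluates to $[0,2^{-j}]^2$, where $j$ is the length of its leftmost branch. Thus $\mathbf f_\eta$ agrees with $\mathbf f_0$ up to height $n$. If $\eta>0$, they are separated by every term with $2^{-j}<\eta$. Hence no finite set is sufficient for $\mathbf f_0$.

For points, this cannot happen.

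**Lemma 3.** *The numbers $H_d(k)$ and $H^\pi(k)$ are finite for all $d$ and $k$.*

*Proof.* Regard the coefficients of $\mathbf f$ and $\mathbf g$ as variables. With $v$ and $w$ ranging over the leaves of $t$, put
$$p_t=\sum_v\prod_w\|f_v(0)-g_w(0)\|^2+\sum_w\prod_v\|f_v(0)-g_w(0)\|^2 .$$
This polynomial vanishes exactly when $\mathbf f$ and $\mathbf g$ agree on $t$. By Hilbert's basis theorem, finitely many of the $p_t$ generate the same ideal as all of them. The corresponding terms are sufficient for every $\mathbf f$. For $H^\pi$, apply $\pi$ inside the norms. ∎

## 4 The Lower Bound

We construct an operation for which a branch of a term can spell out a sequence of machine instructions. Every inner node on the branch contributes a set of *guard* points and one *probe* point. The shadow of a probe coincides with that of a guard on its branch, unless the branch describes a halting computation. Only then does the probe become visible.

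### 4.1 Counter programs

A *program* has states $0,\dots,n$, where $n\ge1$, and a finite set $E$ of transitions $(p,o,q)$ with $p\ne q$. The instruction $o$ is $\mathit{zero}_1$, $\mathit{zero}_2$, or $\mathit{add}(\alpha,\beta)$ for integers with $|\alpha|+|\beta|\le2$.

A configuration is a triple $(p,a,b)$ of a state and two counter values $a,b\in\mathbb N$. An addition is enabled if both results are nonnegative. A zero test is enabled if the tested counter is zero, and it leaves the counters unchanged. A run is *successful* if it leads from $(r,1,0)$, for some state $r$, to $(0,0,0)$.

**Lemma 4.** *From a two-counter machine $M$ with at most $\ell$ instructions, one can compute a program with $O(\ell)$ states and transitions that has a successful run if and only if $M$ halts. Every successful run is at least as long as the computation of $M$.*

*Proof.* Use the labels of $M$ as states, with $0$ as the halting label. Translate an increment into an addition of $2$. Translate a branching instruction into two transitions, a zero test and an addition of $-2$. Attach loops $\mathit{add}(-2,0)$ and $\mathit{add}(0,-2)$ to state $0$. Add a new state without incoming transitions, from which $\mathit{add}(-1,0)$ leads to the first instruction. Finally, subdivide every loop with a fresh state and $\mathit{add}(0,0)$.

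A successful run changes the parity of the first counter. It must therefore use $\mathit{add}(-1,0)$, which can only be its first step. It then follows $M$, with doubled counters, until it reaches state $0$. Conversely, if $M$ halts, the loops at $0$ can empty the counters. ∎

### 4.2 Guards and probes

Fix a program. We encode its states by a Sidon set, in the manner of Erdős and Turán (1941). The *code* of state $p$ is
$$c(p)=(2n+1)p^2+p .$$
Division of $c(p)+c(q)$ by $2n+1$ recovers $p^2+q^2$ and $p+q$. Therefore
$$c(p)+c(q)\ \text{ determines the multiset }\{p,q\}. \tag{1}$$
All codes lie between $c(0)=0$ and $R=c(n)$. Let $U=3R$ and $W=13R$.

With each transition $e=(p,o,q)$ we associate a number $\Delta_e$ and an affine map $f_e$ of $\mathbb R^3$:

| $o$ | $\Delta_e$ | $f_e(x_1,x_2,x_3)$ |
|---|---|---|
| $\mathit{add}(\alpha,\beta)$ | $c(q)-c(p)+U(\alpha+\beta)$ | $(x_1,\ x_2,\ x_3+\alpha x_1+\beta x_2+\Delta_e)$ |
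| $\mathit{zero}_1$ | $c(q)-c(p)$ | $(0,\ x_2,\ x_3+\Delta_e)$ |
| $\mathit{zero}_2$ | $c(q)-c(p)$ | $(x_1,\ 0,\ x_3+\Delta_e)$ |

Note that $|\Delta_e|\le R+2U=7R$. The set $Z\subseteq\mathbb Z^3$ of *guards* consists of

- the points $(0,0,r)$ and $(\pm U,\pm U,r)$, for $r\in[W]$ and all four choices of signs, and
- the points $(-U,-U,-r)$, for those $r\in\{0,\dots,2R\}$ that are not codes.

**Definition 5.** A string $w\in E^*$ is *exposed* if $\pi f_w(0)\notin\pi f_u(Z)$ for every prefix $u$ of $w$.

Here $w$ is an arbitrary string. Its consecutive transitions are not assumed to fit together.

**Lemma 6.** *A string is exposed if and only if it is the sequence of transitions of a successful run.*

*Proof.* Let $w=e_1\cdots e_m$. By induction on $j$,
$$\pi f_{e_1\cdots e_j}(x)=a_jx_1+b_jx_2+x_3+s_j ,$$
where $(a_0,b_0,s_0)=(1,0,0)$ and $s_j=s_{j-1}+\Delta_{e_j}$. An instruction $\mathit{add}(\alpha,\beta)$ adds $(\alpha,\beta)$ to the pair $(a,b)$. A zero test *resets* the tested component to $0$. Put
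$$T_j=s_j-s_m,\qquad D_j=T_j-U(a_j+b_j),\qquad \Phi_j=T_j-U(|a_j|+|b_j|).$$
Since $\pi f_w(0)=s_m$, the string $w$ is exposed if and only if the following hold for all $j\in\{0,\dots,m\}$.

- **(G1)** None of the five integers $T_j$ and $T_j\pm Ua_j\pm Ub_j$ lies in $[-W,-1]$.
- **(G2)** If $0\le D_j\le2R$, then $D_j$ is a code.

Suppose first that $w$ describes a successful run with states $r_0,\dots,r_m$. Every reset then affects a counter that is already zero, so $a_j$ and $b_j$ are the counter values of the run. We have $T_j=c(r_j)+U(a_j+b_j)$, because both sides vanish for $j=m$ and change by $\Delta_{e_j}$ in step $j$. Thus the five integers in (G1) are nonnegative, and $D_j=c(r_j)$. Hence $w$ is exposed.

Conversely, assume (G1) and (G2). If $T_j\ge0$, then $T_{j-1}\ge-7R$, and (G1) gives $T_{j-1}\ge0$. Since $T_m=0$, it follows that $T_0\ge0$.

The number $\Phi_j$ is one of the five integers in (G1). It satisfies
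$$\Phi_0=T_0-U\ge-W\qquad\text{and}\qquad\Phi_j\ge\Phi_{j-1}-7R-2U=\Phi_{j-1}-W .$$
By (G1) and induction, $\Phi_j$ is never negative. Consequently,
$$D_j\ge\Phi_j\ge0\qquad\text{for all }j. \tag{2}$$
As $T_m=0$, this forces $a_m=b_m=0$. Thus $D_m=0=c(0)$, and we set $r_m=0$.

We now proceed backwards. Suppose that $j\ge1$ and $D_j=c(r_j)$, and let $e_j=(p,o,q)$. If $o$ were a zero test that resets a nonzero value, we would have
$$\Phi_j\ge\Phi_{j-1}-R+U\ge2R>D_j ,$$
contrary to (2). So if $o$ is a zero test, the tested value is zero. For either kind of instruction, it follows that
$$D_{j-1}=c(r_j)-c(q)+c(p)\le2R .$$
By (2) and (G2), there is a state $r_{j-1}$ with $D_{j-1}=c(r_{j-1})$. Then $c(r_{j-1})+c(q)=c(r_j)+c(p)$. Since $p\neq q$, property (1) yields $p=r_{j-1}$ and $q=r_j$.

We have shown that the transitions form a path ending in state $0$, and that all zero tests are correct. Finally, if $a_j$ or $b_j$ were negative, then $\Phi_j\le D_j-2U\le R-2U<0$, again contrary to (2). Hence the triples $(r_j,a_j,b_j)$ form a successful run. ∎

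### 4.3 From programs to collage operations

**Lemma 7.** *There is a positive integer $C$ such that the following holds in the shadow setting, and in $\mathbb R^d$ for every $d\ge4$. Given a two-counter machine $M$ with at most $\ell\ge1$ instructions and an arity $k\ge C\ell^3$, one can compute $k$-ary operations $\mathbf f$ and $\mathbf g$ such that:*

1. *their coefficients lie in $\frac12\mathbb Z$ and have absolute value $O(k)$, and they differ in a single coefficient;*
2. *if $M$ does not halt, they are equivalent;*
3. *if $M$ halts after $\tau$ steps, they are inequivalent, but agree on all terms of height at most $\tau$.*

*Proof.* Take the program of Lemma 4, and let $m$ be the least length of an exposed string, with $m=\infty$ if there is none. By Lemmas 4 and 6, $m$ is finite exactly if $M$ halts, and then $m\ge\tau$. It suffices to construct operations as in item 1 that agree up to height $m$ and are inequivalent if $m<\infty$.

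We have $R=O(\ell^3)$, so we can choose $C$ with $|E|+|Z|+2\le C\ell^3$. Identify $E$ with the first $|E|$ argument positions. For a term $t$, let $I(t)$ be the set of its inner nodes that belong to $E^*$. This set is closed under prefixes.

Let $h=(0,0,\frac12)$. We shall use $Z+h$ as the guards and $h$ as the probe, to keep them apart from the integer points that stem from $\bullet$. Since $f_e(x+\lambda h)=f_e(x)+\lambda h$ for all $\lambda\in\mathbb R$, a string $w$ is exposed if and only if
$$\pi f_w(h)\notin\pi f_u(Z+h)\quad\text{for every prefix $u$ of $w$.} \tag{3}$$
Moreover, $\pi f_w(h)$ is never an integer, and $3h=(0,0,1)+h\in Z+h$.

*The shadow setting.* In both operations, position $e\in E$ carries $f_e$. The remaining positions below $k$ carry constant maps whose set of values is $Z+h$, with repetitions if needed. Position $k$ carries the constant $h$ in $\mathbf f$, and the constant $3h$ in $\mathbf g$.

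A leaf outside $E^*$ contributes a point determined by its address up to the first letter outside $E$. Therefore
$$\begin{aligned}
\mathrm{val}_{\mathbf g}(t)&=\{f_v(0)\mid v\in E^*\text{ is a leaf of }t\}\ \cup\bigcup_{u\in I(t)}f_u(Z+h),\\
\mathrm{val}_{\mathbf f}(t)&=\mathrm{val}_{\mathbf g}(t)\cup\{f_w(h)\mid w\in I(t)\}.
\end{aligned}$$
If $t$ has height at most $m$, then no string in $I(t)$ is exposed, and the two shadows are equal by (3). If $w$ is exposed, consider $t_w$. The number $\pi f_w(h)$ is not an integer and satisfies (3), so it lies only in the shadow of $\mathrm{val}_{\mathbf f}(t_w)$.

*Four dimensions.* We now make the projection part of the operation, and use the fourth coordinate to mark the probes. Write the points of $\mathbb R^4$ as $(x,y)$ with $x\in\mathbb R^3$. The maps are as follows.

- Position $e\in E$ carries $(x,y)\mapsto(f_e(x),y)$.
- The remaining positions below $k-1$ carry constants whose set of values is $(Z+h)\times\{0\}$.
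- Position $k-1$ carries the constant $(3h,1)$.
- Position $k$ carries $\rho_1$ in $\mathbf f$ and $\rho_0$ in $\mathbf g$, where $\rho_\theta(x,y)=(1,\,0,\,\pi(x)-\theta y,\,0)$.

We show by induction that $\mathbf f$ and $\mathbf g$ agree on every term $t$ of height at most $m$. This is clear for $\bullet$. Otherwise, they agree on the direct subterms of $t$. Let $t'$ be the last of these, and let $P$ be its value. It suffices to show that $\rho_0(P)=\rho_1(P)$.

Let $P_0$ be the set of points of $P$ with $y=0$. The maps $\rho_0$ and $\rho_1$ coincide on $P_0$, and $P_0$ contains $f_u(Z+h)\times\{0\}$ for every $u\in I(t')$. A leaf of $t'$ contributes a point with $y\neq0$ only if its first letter outside $E$ is $k-1$. Hence every point of $P\setminus P_0$ has the form $(f_w(3h),1)$ with $w\in I(t')$. For such a point:

- Its image under $\rho_0$ equals that of $(f_w(3h),0)\in P_0$.
- Its image under $\rho_1$ is $(1,0,\pi f_w(h),0)$. As $|w|<m$, condition (3) fails, so this image also lies in $\rho_0(P_0)$.

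Thus $\rho_0(P)=\rho_0(P_0)=\rho_1(P)$.

Next, let $w$ be exposed, and consider the term $F[\bullet,\dots,\bullet,t_w]$. Its value under $\mathbf f$ contains $z=(1,0,\pi f_w(h),0)$. We check that its value under $\mathbf g$ does not. The first $k-1$ arguments contribute points with first coordinate $0$ or $\pm U$, and $U\ne1$. Each point of $\mathrm{val}_{\mathbf g}(t_w)$ comes from a leaf $ui$, where $u$ is a prefix of $w$. If $i\in E\cup\{k\}$, this point and its image under $\rho_0$ are integer points, whereas $z$ is not. Otherwise, its first three coordinates form a point of $f_u(Z+h)$, and its image differs from $z$ by (3). So the term separates $\mathbf f$ and $\mathbf g$.

For $d>4$, let every map ignore the additional coordinates and set them to zero. In all cases, item 1 is immediate from the construction. ∎

**Theorem 8.** *For all $d\ge4$, $\ell\ge1$, and $k\ge C\ell^3$,*
$$\mathrm{BB}(\ell)<H_d(k)<\infty\qquad\text{and}\qquad\mathrm{BB}(\ell)<H^\pi(k)<\infty .$$
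*In particular, $H^\pi$ and every $H_d$ with $d\ge4$ eventually exceed every computable function.*

*Proof.* Finiteness is Lemma 3. For the lower bounds, apply Lemma 7 to a machine that halts after $\mathrm{BB}(\ell)$ steps.

Given a computable function $\chi$, put $\chi'(\ell)=\max\{\chi(k)\mid k<C(\ell+1)^3\}$. For large $\ell$ and $C\ell^3\le k<C(\ell+1)^3$, we obtain $H_d(k)>\mathrm{BB}(\ell)>\chi'(\ell)\ge\chi(k)$. The same applies to $H^\pi$. ∎

The bound persists under weaker notions of sufficiency. In Lemma 7, the separating point belongs to the picture of $\mathbf f$. So examples of height at most $\tau$ do not even make $\mathbf f$ the least solution of loss zero with respect to inclusion of pictures. Nor can $\mathbf f$ and $\mathbf g$ both have characteristic sets of this height for any learner, since the union of the two sets would be consistent with both targets.

**Corollary 9.** *With a single point as the basic picture, equivalence of collage operations on $\mathbb R^4$ with rational coefficients is $\Pi^0_1$-complete. For every fixed arity, it is decidable in polynomial time.*

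*Proof.* Inequivalence can be verified by searching for a separating term, and Lemma 7 gives hardness. For fixed $k$, it suffices to evaluate the fixed finite set of terms provided by Lemma 3. ∎

## 5 Two Settings with Computable Bounds

The construction hides points under other points, and it uses singular maps. We now show that the lower bound on $H_d$ needs both features. Throughout this section, pictures are observed without projection.

### 5.1 Points with multiplicities

Write $[x]$ for the unit mass at $x$, and let
$$\mu_{\mathbf f}(t)=\sum_{v\text{ leaf of }t}[f_v(0)].$$
The support of $\mu_{\mathbf f}(t)$ is $\mathrm{val}_{\mathbf f}(t)$. The measures $\mu_{\mathbf f}(t)$ and $\mu_{\mathbf g}(t)$ have the same total mass, so their Earth Mover's distance is zero exactly if they are equal.

**Theorem 10.** *Let $N=\binom{2k+1+d}{d}$. For every $k$-ary operation $\mathbf f$ on $\mathbb R^d$, there is a set $\mathcal S$ of at most $2(k+1)N+2$ terms, each with at most $k(N+1)+1$ nodes, with the following property. If $\mu_{\mathbf g}(t)=\mu_{\mathbf f}(t)$ for all $t\in\mathcal S$, then this holds for all terms. In particular, $\mathbf g$ is then equivalent to $\mathbf f$.*

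*Proof.* Put $\nu_u=\sum_{i\in[k]}[f_{ui}(0)]-[f_u(0)]$. Expanding one leaf at a time shows that
$$\mu_{\mathbf f}(t)=[0]+\sum_{u\text{ inner node of }t}\nu_u,\qquad\text{and hence}\qquad\nu_u=\mu_{\mathbf f}(t_u)-\mu_{\mathbf f}(t_u^-). \tag{4}$$
Let $x_u\in\mathbb R^N$ list the integrals, with respect to $\nu_u$, of all monomials of degree at most $2k+1$. The signed measure $\nu_{iu}$ is the image of $\nu_u$ under the affine map $f_i$. Thus $x_{iu}=A_ix_u$ for a linear map $A_i$ that depends only on $f_i$.

By the span property, there is a set $B$ of at most $N$ strings, each of length less than $N$, whose vectors span the space $V$ generated by all $x_u$. Let $\mathcal S$ consist of $t_u$ and $t_u^-$ for $u\in\{\varepsilon\}\cup B\cup[k]B$.

Suppose that $\mathbf g$ gives the same measures on $\mathcal S$, and define $\nu'_u$, $x'_u$, and $A'_i$ from $\mathbf g$. By (4), $x'_u=x_u$ for the chosen strings $u$. Hence $A'_i$ and $A_i$ coincide on $V$, and induction on $|u|$ gives $x'_u=x_u$ for all $u$.

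The support of $\nu_u-\nu'_u$ has at most $2k+2$ points. For each of them, some product of at most $2k+1$ affine functions is nonzero there and vanishes at the others. The integral of this product is zero, so $\nu_u=\nu'_u$. The claim follows from (4). ∎

### 5.2 Invertible maps

**Theorem 11.** *Let $N=\binom{2k+d(d+2)}{2k}$ and $K=N(k^{N+1}+1)$. If two $k$-ary operations on $\mathbb R^d$ consist of invertible maps and agree on all terms of height at most $K$, then they are equivalent.*

*Proof.* Agreement of $\mathbf f$ and $\mathbf g$ on $t_\varepsilon$ gives a common set $Q=\{f_i(0)\mid i\in[k]\}=\{g_i(0)\mid i\in[k]\}$.

*Case 1: $0\notin Q$.* Suppose that $z=f_v(0)\ne g_v(0)$ for some $v$ with $|v|<K$. In $t_v^-$, replace every leaf $v'$ with $g_{v'}(0)=z$ by $F[\bullet,\dots,\bullet]$. The new leaves do not yield $z$ under $\mathbf g$, because $g_{v'}$ is injective and $0\notin Q$. The leaf $v$ remains, so we obtain a separating term of height at most $K$. This is a contradiction.

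Hence $f_v(0)=g_v(0)$ whenever $|v|<K$. Since $K\ge2d+1$, the span property for the vectors $(f_v(0),g_v(0),1)$ extends this equality to all $v$.

*Case 2: $0\in Q$.* Some $f_i$ fixes $0$. Following direction $i$ from any node $v$ of a term leads to a leaf that contributes $f_v(0)$. Thus, for $t\neq\bullet$,
$$\mathrm{val}_{\mathbf f}(t)=\bigcup_{u\text{ inner node of }t}f_u(Q), \tag{5}$$
and likewise for $\mathbf g$. Call $(u,q)\in[k]^*\times Q$ a *witness* if

- (i) $f_v(q)\notin Q$ for every nonempty suffix $v$ of $u$, and
- (ii) $f_u(q)\notin g_u(Q)$.

Condition (ii) implies $u\ne\varepsilon$. By injectivity and (5), condition (i) then says that $f_u(q)\notin\mathrm{val}_{\mathbf f}(t_u^-)$. So for a witness, $t_u^-$ or $t_u$ separates the operations.

Conversely, suppose that they are inequivalent. By (5), some $t_u$ separates them. Choose $u$ shortest, so that $u\neq\varepsilon$ and they agree on $t_u^-$. After exchanging $\mathbf f$ and $\mathbf g$ if necessary, some point lies in $\mathrm{val}_{\mathbf f}(t_u)\setminus\mathrm{val}_{\mathbf g}(t_u)$. It is not in $\mathrm{val}_{\mathbf g}(t_u^-)=\mathrm{val}_{\mathbf f}(t_u^-)$, so it equals $f_u(q)$ for a witness $(u,q)$.

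It remains to show that a witness $(u,q)$ of least length $m=|u|$ satisfies $m+1\le K$. For a string $v$, regard $(f_v(q),g_v)$ as a point of $\mathbb R^{d(d+2)}$, and let $x_v\in\mathbb R^N$ list its monomials of degree at most $2k$. Prepending a letter acts affinely on this point, and hence linearly on $x_v$. Condition (ii) says that $\lambda(x_u)\ne0$, where $\lambda$ is the linear functional given by
$$\lambda(x_v)=\prod_{q'\in Q}\|f_v(q)-g_v(q')\|^2 .$$
Let $v_j$ be the suffix of $u$ of length $j$, and put $y_j=f_{v_j}(q)$.

First, no point occurs more than $N$ times among $y_0,\dots,y_m$. Otherwise, some $x_{v_j}$ is a linear combination of vectors $x_{v_i}$ with $i<j$ and $y_i=y_j$. Writing $u=u'v_j$, one of the shorter strings $u'v_i$ then satisfies (ii). It also satisfies (i), because $y_i=y_j$. This contradicts minimality.

Second, let $j\le m-N$. By the span property, there is a string $u''$ with $|u''|<N$ and $\lambda(x_{u''v_j})\neq0$. The string $u''v_j$ is shorter than $u$, so it violates (i). Hence $f_v(y_j)\in Q$ for some nonempty $v$ with $|v|<N$. By injectivity, at most $k^{N+1}$ points have this property.

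Together, these observations give $m-N+1\le Nk^{N+1}$, that is, $m+1\le K$. ∎

## 6 Conclusion and future work

The existence of finite sufficient sets carries over from regular languages to collage operations on points. From dimension four onwards, however, no computable function of the arity bounds their size. Computable bounds return if the examples record multiplicities, or if target and candidates are restricted to invertible maps.

We have not determined whether $H_2$ and $H_3$ are computable. The construction spends two coordinates on the counters, one on the shadow, and one on marking the probes, and we see no way of fitting it into the plane. It would also be interesting to know whether the bound of Theorem 11 can be made polynomial in each fixed dimension, and whether Theorem 8 holds for contractive maps.
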